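# The Minimax Composite Regret of Distributed Online Non-convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composite regret charges a network of online learners for their local losses and for disagreement between neighbors. For $N$ agents with scalar decisions and Lipschitz non-convex losses, Jiang et al. (2022) gave the bound $\mathcal O(N^2\delta^{-2}\sqrt K)$, where $K$ is the horizon and $\delta$ the spectral gap. We determine the minimax rate up to absolute constants. On an interval, with normalized disagreement weight $\kappa$, it is
$$N\sqrt{K\min\{K,\tau_*\}},\qquad \tau_*=1+\delta^{-1/2}\ln\Big(1+\sqrt{\delta\min\{\kappa,N^2\}}\Big).$$
In particular, for a bounded weight the rate is $N\sqrt K$ on every network. Our algorithms use one exchange between neighbors per round and no non-convex optimization oracle. The characterization extends to dynamic composite regret, which Jiang et al. left open.

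## 1. Introduction

**Setting.** Agents on a graph repeatedly choose decisions and suffer private non-convex losses. They also pay a quadratic penalty, with weight $c$, for disagreeing with their neighbors. We ask how the best achievable regret depends on this weight, on the horizon and on the network.

**Prior work.** For a single learner with an offline optimization oracle, Agarwal et al. (2019) showed that follow-the-perturbed-leader has sublinear regret on non-convex Lipschitz losses. Suggala and Netrapalli (2020) obtained the rate $\sqrt K$.

Jiang et al. (2022) introduced composite regret and applied this analysis to their algorithm DINOCO. Their Theorem 2, with the tuning given after their Corollary 1, yields
$$\mathcal O\Big(N^2\sqrt K\big(1+\tfrac{\gamma}{1-\lambda}\big)^2\Big)$$
for $c$ of order $\sqrt{NK}$. Here $1-\lambda$ is the spectral gap, and $\gamma$ is an unspecified constant in the Lipschitz bound for the penalized loss. Their proof uses an *aggregate* oracle, which optimizes over all agents jointly. We know of no later improvement for this regret.

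Other work on distributed non-convex learning measures stationarity (Lu and Wang, 2021; Hua et al., 2024) or treats special classes of losses (Chang et al., 2023). For convex losses without a penalty, Wan et al. (2024) proved the bounds $\mathcal O(N\delta^{-1/4}\sqrt{K\log N})$ and $\Omega(N\delta^{-1/4}\sqrt K)$ on each agent's regret for the global loss. Yang et al. (2026) extended these rates to compressed communication. Lin et al. (2022) and Bhuyan et al. (2024) study costs that couple neighbors, but for convex losses and competitive ratios.

We use several known ideas.

- The composite loss is submodular. It therefore has monotone minimizers (Topkis, 1978) and an exact convex relaxation, rounded by a common threshold (Ishikawa, 2003; Bach, 2019). Hazan and Kale (2012) used such a relaxation for online learning of set functions.
- As in Wan et al. (2024), we spread accelerated iterations over blocks of rounds and derive lower bounds from communication delay.
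- We handle moving comparators in the manner of Zinkevich (2003) and Zhang et al. (2018).

**Our contributions.**

- With the aggregate oracle of Jiang et al., a single perturbation shared by all agents gives regret $\mathcal O(N\sqrt K)$ for every weight and every network. This is optimal.
- Without an oracle, we give decentralized algorithms and matching lower bounds in all parameters, including the logarithm. The new ingredients are a smooth surrogate for the relaxed penalty, a rounding inequality that exploits the spectral gap, and a local repair of the rounded decisions.
- The decentralized results hold against comparators of any prescribed path length.
- The shape of the decision set matters. Over all networks, the penalty multiplies the regret by $(1+\kappa)^{1/4}$ on an interval and by $(1+\kappa)^{1/2}$ on a two-point set.

**Outline:** Section 2 fixes the model. Section 3 treats the aggregate oracle, and Section 4 contains the main result. Section 5 concludes. Proofs are in the appendices.

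**Table 1.** Static composite regret for non-convex losses, with unit Lipschitz constant and unit diameter. The trivial cap $NK$ is omitted, and $\Delta$ is the graph diameter.

| Method | Model | Decision set | Regret | Matching lower bound |
|---|---|---|---|---|
| DINOCO | aggregate oracle | compact | $N^2\delta^{-2}\sqrt K$ | none |
| Theorem 1 | aggregate oracle | compact | $N\sqrt K$ | every network |
| Theorem 2 | decentralized | interval | $N\sqrt{K\tau_*}$ | worst network of gap $\ge\delta$ |
| Theorem 2 | decentralized | compact | $N\sqrt{K(1+\min\{\kappa,\Delta\})}$ | two points, worst network of diameter $\le\Delta$ |

## 2. Preliminaries

### 2.1 Distributed Protocol

There are $N\ge2$ agents on a connected graph of diameter $\Delta$. The mixing matrix $\Pi=(\pi_{ij})$ is symmetric and doubly stochastic. For $i\ne j$, we have $\pi_{ij}>0$ exactly when $i$ and $j$ are neighbors. Let $\lambda$ be the second largest eigenvalue of $\Pi$, and fix $\delta\in(0,1]$ with $\delta\le1-\lambda$. As in Jiang et al. (2022), decisions are scalar.

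**Assumption 1.** The decision set $\mathcal X\subset\mathbb R$ is compact, with diameter $D>0$.

**Assumption 2.** The losses $f_k^i:\mathcal X\to\mathbb R$ are $G$-Lipschitz and are fixed before play begins.

In round $k$, agent $i$ plays $x_k^i\in\mathcal X$, observes the function $f_k^i$, and exchanges one message with each neighbor. We call algorithms of this form *decentralized*. The agents know $\Pi$ and the problem parameters. They may share randomness drawn before the first round.

### 2.2 Composite Regret

For $c>0$ let
$$\mathcal F_k(\mathbf x)=\sum_if_k^i(x^i),\qquad r(\mathbf x)=c\,\mathbf x^\top(\mathbf I-\Pi)\mathbf x=c\sum_{i<j}\pi_{ij}(x^i-x^j)^2,\qquad V_k=\mathcal F_k+r.$$

**Definition 1.** The composite regret with path budget $P\ge0$ is
$$\mathrm{Reg}_K(P)=\mathbb E\sum_{k=1}^KV_k(\mathbf x_k)-\min\Big\{\sum_{k=1}^KV_k(\mathbf u_k):\ \mathbf u_k\in\mathcal X^N,\ \sum_{k<K}\|\mathbf u_{k+1}-\mathbf u_k\|_1\le P\Big\}.$$

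The comparator need not be a consensus vector. The quantity bounded in Theorem 2 of Jiang et al. is $\mathrm{Reg}_K(0)$. Their expected dynamic composite regret is at most $\mathrm{Reg}_K(NP_K)$, where $P_K$ is the path length of the common minimizer.

Our bounds are expressed through
$$\kappa=\frac{cD}G,\qquad\theta=1+\frac P{ND},\qquad\Gamma(T)=NGD\sqrt{K\min\{K,T\theta\}},$$
$$\tau(M)=1+\delta^{-1/2}\ln(1+\sqrt{M\delta}),\qquad\tau_*=\tau(\min\{\kappa,N^2\}).$$
Up to absolute constants,
$$\tau(M)\asymp1+\sqrt M\ \text{ if }M\delta\le1,\qquad\tau(M)\asymp\delta^{-1/2}\log_2(2M\delta)\ \text{ if }M\delta\ge1.\tag{1}$$

**Normalization.** In Section 4.1 and in the proofs, we translate and rescale so that $G=D=1$, $c=\kappa$ and $\{0,1\}\subset\mathcal X\subset[0,1]$. We also subtract constants so that $f_k^i(0)=0$. Then always playing $\mathbf 0$ has regret at most $NK$. Write $\mathbf x^\perp$ for $\mathbf x$ with its mean subtracted from every coordinate. We have
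$$\kappa\delta\|\mathbf x^\perp\|^2\le r(\mathbf x)\le2\kappa\|\mathbf x\|^2.\tag{2}$$

## 3. Proposed Algorithm with an Aggregate Oracle

Given a function $V$ and a vector $\boldsymbol\sigma$, a $(\rho,\beta)$-aggregate oracle minimizes $V(\mathbf x)-\boldsymbol\sigma^\top\mathbf x$ over $\mathcal X^N$ up to an error $\rho+\beta\|\boldsymbol\sigma\|_1$. We change DINOCO in two ways. All agents receive the same uniform perturbation, and the objective includes the current penalty, which is known in advance.

> **Algorithm 1: Common perturbation.**
> 1. Draw $\sigma$ uniformly from $[0,2G\sqrt K]$.
> 2. In round $k$, play the output of the oracle for the function $r+\sum_{l<k}V_l$ and the vector $\sigma\mathbf 1$.

**Theorem 1.** *For every $c$ and $\Pi$, Algorithm 1 satisfies*
$$\mathrm{Reg}_K(0)\le3NGD\sqrt K+3K\big(\rho+\beta NG\sqrt K\big).$$

The proof is in Appendix A. With the accuracies $\rho=\mathcal O(K^{-1/2})$ and $\beta=\mathcal O(1/K)$ used by Jiang et al., the regret is $\mathcal O(N\sqrt K)$. This removes a factor $N$, and all dependence on the spectral gap, in the model of their proof. However, the aggregate oracle sees every agent's past losses at once. The next section accounts for communication.

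## 4. Proposed Algorithm with Local Communication

### 4.1 Proposed Algorithm: Tilted Quantile Descent

**Relaxation.** Let $m=\lceil\sqrt K+\kappa\rceil$. Let $Y$ consist of the smallest and largest points of $\mathcal X$ in each interval $[(l-1)/m,l/m]$ that meets $\mathcal X$. The points of $Y$ divide $[0,1)$ into fewer than $2m$ half-open cells.

Let $\mathcal C$ be the convex set of nonincreasing functions $p:[0,1)\to[0,1]$ that are constant on each cell. On $\mathcal C^N$ we use the inner product $\langle\mathbf p,\mathbf q\rangle=\sum_i\int_0^1p^iq^i$. Define
$$Q(p,u)=|\{t:p(t)>u\}|\in Y,\qquad Q(\mathbf p,u)=(Q(p^i,u))_{i\le N},$$
where $|\cdot|$ is Lebesgue measure.

Let $g_k^i$ be the derivative of the piecewise linear interpolant of $f_k^i$ on $Y$, so that $\|\mathbf g_k\|\le\sqrt N$. Since $f_k^i(Q(p,u))=\int_0^1 g_k^i\,\mathbb 1\{p>u\}$, a uniform $U\in(0,1)$ satisfies
$$\mathbb E\,\mathcal F_k(Q(\mathbf p,U))=\langle\mathbf g_k,\mathbf p\rangle.\tag{3}$$

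**Tilting.** The expected penalty is convex in $\mathbf p$ but not smooth. We smooth it by subtracting $\epsilon t$ from every $p^i(t)$:
$$S_\epsilon(\mathbf p)=2\kappa\sum_{i,j}\pi_{ij}\iint_{0\le s<t<1}\big(p^i(t)-p^j(s)-\epsilon(t-s)\big)_+\,ds\,dt.$$
This adds a uniform density $\epsilon$ to each agent's distribution. Lower bounds on densities play a related role when Wasserstein distances are compared with Hilbert norms (Peyre, 2018).

We call $\psi$ *$\Lambda$-smooth* on a convex set if there are vectors $\nabla\psi(w)$ such that, for all $z,w$ in the set,
$$0\le\psi(z)-\psi(w)-\langle\nabla\psi(w),z-w\rangle\le\tfrac\Lambda2\|z-w\|^2.$$

**Lemma 1.** *On $\mathcal C^N$ we have $0\le S_\epsilon(\mathbf p)\le S_0(\mathbf p)=\mathbb E\,r(Q(\mathbf p,U))$. For $\epsilon>0$, the function $S_\epsilon$ is $(32\kappa/\epsilon)$-smooth on $\mathcal C^N$. The $i$-th component of its gradient depends only on the functions held by $i$ and its neighbors.*

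To measure what tilting loses, we use the Lipschitz envelope
$$r_H(\tilde{\mathbf x})=\min_{\mathbf x\in\mathbb R^N}\big\{r(\mathbf x)+H\|\mathbf x-\tilde{\mathbf x}\|_1\big\}.$$

**Lemma 2.** *For $\mathbf p\in\mathcal C^N$ and $\epsilon,H>0$,*
$$\mathbb E\,r_H(Q(\mathbf p,U))\le S_\epsilon(\mathbf p)+\frac{\epsilon N}2\min\Big\{H,\frac{H^2}{\kappa\delta}\Big\}.$$

**Acceleration.** Our inner solver is the method of similar triangles (Tseng, 2008; Gasnikov and Nesterov, 2018). Let $\psi$ be $\Lambda$-smooth on a closed convex set $\mathcal Z$. Let $h$ be continuous and $\mu$-strongly convex, with $\mu\ge0$. Put $a_l=l/(2\Lambda)$ and $A_l=l(l+1)/(4\Lambda)$. Starting from $y_0=z_0\in\mathcal Z$, iterate
$$w_l=\frac{A_{l-1}y_{l-1}+a_lz_{l-1}}{A_l},\qquad z_l=\arg\min_{\mathcal Z}\phi_l,\qquad y_l=\frac{A_{l-1}y_{l-1}+a_lz_l}{A_l},$$
$$\phi_l(z)=\tfrac12\|z-z_0\|^2+\sum_{j\le l}a_j\big[\psi(w_j)+\langle\nabla\psi(w_j),z-w_j\rangle+h(z)\big].$$
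Write $\mathrm{ACC}(\psi,h,z_0,T)=(y_T,z_T)$. In our uses, $h$ and $\mathcal Z$ separate over the agents, so an iteration takes one exchange. The following estimate is standard.

**Lemma 3.** *For all $q\in\mathcal Z$,*
$$(\psi+h)(y_T)+\frac{1+\mu A_T}{2A_T}\|q-z_T\|^2\le(\psi+h)(q)+\frac1{2A_T}\|q-z_0\|^2.$$

**Repair.** Lemma 2 controls $r_H$, whereas the agents pay $r$. A short local computation closes this gap.

**Lemma 4.** *In each case below, a deterministic procedure uses at most $T$ exchanges of scalars to turn any $\tilde{\mathbf x}\in\mathcal X^N$ into $\hat{\mathbf x}\in\mathcal X^N$ with*
$$r(\hat{\mathbf x})+\|\hat{\mathbf x}-\tilde{\mathbf x}\|_1\le r_H(\tilde{\mathbf x}).$$

- *(a) $\mathcal X$ is arbitrary, $H=2\kappa$ and $T=\lceil2\kappa\rceil$.*
- *(b) $\mathcal X$ is an interval, $H=2$ and $T=\lceil\sqrt{8\kappa}\rceil$.*
- *(c) $\mathcal X$ is an interval, $\kappa\delta\ge1$, $H=17\nu$ and $T=\lceil23\nu/\sqrt\delta\rceil$, where $\nu=\lceil\log_2(2\kappa\delta)\rceil$.*

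*In all three cases, $T^2\ge\min\{\kappa H,H^2/\delta\}$.*

> **Algorithm 2: Tilted Quantile Descent (TQD).**
> 1. Choose a case of Lemma 4. If $T\theta>K$, always play $\mathbf 0$.
> 2. Otherwise split time into $B=\lceil K/T\rceil$ blocks of length $T$. Set $\alpha=\sqrt{B/\theta}$, $\epsilon=128\kappa/(\alpha T(T+1))$ and $\mathbf z_0=\mathbf 0$. Draw one shared uniform number $U$. Play $\mathbf 0$ in blocks 1, 2 and 3.
> 3. For each block $b$, let $\bar{\mathbf g}_b$ be the average of $\mathbf g_k$ over the block.
>    - During block $b+1$, compute on $\mathcal C^N$
>    $$(\mathbf p_b,\mathbf z_b)=\mathrm{ACC}\big(S_\epsilon,\ \langle\bar{\mathbf g}_b,\cdot\rangle+\tfrac\alpha2\|\cdot-\mathbf z_{b-1}\|^2,\ \mathbf z_{b-1},\ T\big).$$
>    - During block $b+2$, repair $Q(\mathbf p_b,U)$ by Lemma 4.
>    - Throughout block $b+3$, play the repaired vector.

Playing one output of an inner solver and restarting from the other is a device also used in gradient sliding (Lan, 2016). Each message of TQD consists of one step function and one scalar, so it has at most $2m$ real numbers.

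For very large weights we use a *flooding variant*, with $T=\Delta$, $\epsilon=0$ and no repair. During block $b+1$, the agents forward all components of $\bar{\mathbf g}_b$ to everyone. Each agent then solves the convex problem
$$\mathbf p_b=\mathbf z_b=\arg\min_{\mathbf p\in\mathcal C^N}\ \langle\bar{\mathbf g}_b,\mathbf p\rangle+S_0(\mathbf p)+\alpha\|\mathbf p-\mathbf z_{b-1}\|^2.$$

### 4.2 Minimax Regret for TQD

**Theorem 2.** *On every network and for every $P\ge0$, TQD satisfies*
$$\mathrm{Reg}_K(P)\le128\,\Gamma(T)$$
*in each case of Lemma 4. The flooding variant satisfies the same bound with $T=\Delta$, for every $\mathcal X$ and every $c$.*

The proof is in Appendix B. The following lower bounds allow unlimited computation, message size and shared randomness.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that the following hold for all $N\ge2$, $K\ge1$, $G,D,c>0$ and $P\ge0$.*

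- *(a) For every $\mathcal X$ and every network, every algorithm, even a centralized one, has $\mathrm{Reg}_K(P)\ge\Gamma(1)/8$ on some loss sequence.*
- *(b) Let $\mathcal X$ be an interval and $\delta\le1/100$. There is a network with $N$ agents and $1-\lambda\ge\delta$ on which every decentralized algorithm has $\mathrm{Reg}_K(P)\ge c_0\Gamma(\tau_*)$ for some quadratic losses.*
- *(c) Let $\mathcal X$ have two points and let $1\le\Delta_0\le N-1$. There is a network with $N$ agents and diameter at most $\Delta_0$ on which every decentralized algorithm has $\mathrm{Reg}_K(P)\ge c_0\Gamma(1+\min\{\kappa,\Delta_0\})$ for some losses.*

Together, Theorems 2 and 3 give our main result.

**Corollary 1.** *Let $\mathcal X$ be an interval and $\delta\le1/100$. Over networks with $N$ agents and spectral gap at least $\delta$, the minimax composite regret of decentralized algorithms is*
$$\Theta\Big(NGD\sqrt{K\min\big\{K,\ \tau_*\big(1+\tfrac P{ND}\big)\big\}}\Big),\qquad\tau_*=1+\frac{\ln\big(1+\sqrt{\delta\min\{cD/G,\,N^2\}}\big)}{\sqrt\delta},$$
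*with absolute constants. The upper bound holds for all $\delta\in(0,1]$.*

The proofs are in Appendix C. For $P=0$, large $N$ and large $K$, the regret divided by $NGD\sqrt K$ passes through four regimes as the weight increases.

| Weight | Factor |
|---|---|
| $\kappa\le1$ | $1$ |
| $1\le\kappa\le1/\delta$ | $\kappa^{1/4}$ |
| $1/\delta\le\kappa\le N^2$ | $\delta^{-1/4}\sqrt{\ln(2\kappa\delta)}$ |
| $\kappa\ge N^2$ | $\delta^{-1/4}\sqrt{\ln(2N^2\delta)}$ |

By the diameter estimate in Appendix C.3, flooding gives static regret $\mathcal O(NGD\,\delta^{-1/4}\sqrt{K\ln N})$ for every compact $\mathcal X$ and every weight. This includes the weight for which Jiang et al. obtained $\mathcal O(N^2\delta^{-2}\sqrt K)$.

The sharp results use the order of the real line. For vector decisions, linear dependence on $N$ is still attainable if computation is unrestricted, as we show in Appendix D.

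**Proposition 1.** *Let $\mathcal X\subset\mathbb R^n$ be compact, and define $G$, $D$ and $r$ with the Euclidean norm. Some decentralized algorithm has $\mathrm{Reg}_K(0)=\mathcal O\big(NGD\sqrt{n\Delta K\ln((2+\kappa)K)}\big)$.*

## 5. Conclusions

For decisions in an interval, we have determined the static and dynamic minimax composite regret up to absolute constants. The spectral gap affects the rate only when the normalized weight exceeds $1/\delta$.

Our decentralized algorithms use a shared random number and longer messages than the scalar messages of DINOCO. We do not know whether the same rates are attainable with scalar messages. Sharp rates for vector decisions, and for each individual network, also remain open.

## Appendix A. Proof of Theorem 1

Let $\Phi_k=\sum_{l\le k}V_l$. Each $\mathcal F_l$ is separable, and $r$ has nonpositive mixed second derivatives. Hence
$$\Phi_k(\mathbf x\vee\mathbf y)-\Phi_k(\mathbf y)\le\Phi_k(\mathbf x)-\Phi_k(\mathbf x\wedge\mathbf y),$$
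where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.

Let $\mathbf y_k(s)$ minimize $\Phi_k(\mathbf x)-s\mathbf 1^\top\mathbf x$ over $\mathcal X^N$, with minimum value $\phi_k(s)$. Put $m_k(s)=\mathbf 1^\top\mathbf y_k(s)\in[0,N]$. Adding the optimality inequalities for two values of $s$ shows that $m_k$ is nondecreasing. The decision $\mathbf x_k$ minimizes $\Phi_k(\mathbf x)-\mathcal F_k(\mathbf x)-\sigma\mathbf 1^\top\mathbf x$ up to the normalized oracle error $\varepsilon$.

*Stability.* Take $\mathbf y=\mathbf y_k(\sigma+2)$ and $v=\|(\mathbf x_k-\mathbf y)_+\|_1$. Optimality of $\mathbf y$, submodularity, and near-optimality of $\mathbf x_k$ give, in turn,
$$(\sigma+2)v\le\Phi_k(\mathbf x_k\vee\mathbf y)-\Phi_k(\mathbf y)\le\Phi_k(\mathbf x_k)-\Phi_k(\mathbf x_k\wedge\mathbf y)\le(\sigma+1)v+\varepsilon.$$
So $v\le\varepsilon$. Symmetrically, $\|(\mathbf y_k(\sigma-2)-\mathbf x_k)_+\|_1\le\varepsilon$. The same argument, applied to $\mathbf y_k(\sigma)$ with no error, gives $\mathbf y_k(\sigma-2)\le\mathbf y_k(\sigma)\le\mathbf y_k(\sigma+2)$. Therefore
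$$\|\mathbf x_k-\mathbf y_k(\sigma)\|_1\le m_k(\sigma+2)-m_k(\sigma-2)+2\varepsilon.$$
Since $\sigma$ is uniform on an interval of length $2\sqrt K$, the difference of the two $m_k$ terms has expectation at most $4N/(2\sqrt K)$.

*Regret.* Near-optimality of $\mathbf x_k$ also gives
$$\begin{aligned}\phi_k(\sigma)&\ge\Phi_{k-1}(\mathbf x_k)+r(\mathbf x_k)-\sigma\mathbf 1^\top\mathbf x_k-\varepsilon+\mathcal F_k(\mathbf y_k(\sigma))\\&\ge\phi_{k-1}(\sigma)+V_k(\mathbf x_k)-\|\mathbf x_k-\mathbf y_k(\sigma)\|_1-\varepsilon.\end{aligned}$$
Sum over $k$, using $\phi_0(\sigma)=-\sigma N$ and $\phi_K(\sigma)\le\min\Phi_K$. The expected regret is at most $N\sqrt K+2N\sqrt K+3K\,\mathbb E\varepsilon$. In the original units, the expected oracle error is $\rho+\beta NG\sqrt K$. ∎

## Appendix B. Proof of Theorem 2

For $\mathbf p\in\mathcal C^N$ and $\epsilon\ge0$, define
$$\chi^i(t)=p^i(t)-\epsilon t,\qquad\xi^i(v)=|\{t:\chi^i(t)>v\}|\quad\text{for }v\in[-\epsilon,1].$$

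### B.1 Proof for Lemma 1

The set $\{\chi^i>v\}$ is an initial segment of $[0,1)$ of length $\xi^i(v)$. So the set of pairs $s<t$ with $\chi^j(s)\le v<\chi^i(t)$ has area $\frac12(\xi^i(v)-\xi^j(v))_+^2$. Integrate over $v$ and use $r(\mathbf x)=\kappa\sum_{i,j}\pi_{ij}(x^i-x^j)_+^2$ to obtain
$$S_\epsilon(\mathbf p)=\int_{-\epsilon}^1r(\boldsymbol\xi(v))\,dv.\tag{4}$$
For $\epsilon=0$, this equals $\mathbb E\,r(Q(\mathbf p,U))$. The inequalities $0\le S_\epsilon\le S_0$ follow from the definition.

Now let $\epsilon>0$. For a pair $(i,j)$ and a vector $\mathbf e$ of step functions, write $\omega=\chi^i(t)-\chi^j(s)$ and $e=e^i(t)-e^j(s)$. Define the gradient by
$$\langle\nabla S_\epsilon(\mathbf p),\mathbf e\rangle=2\kappa\sum_{i,j}\pi_{ij}\iint_{s<t}e\,\mathbb 1\{\omega>0\}\,ds\,dt.$$
It has the stated locality, and its coordinates are computed from areas of polygons. Pointwise,
$$0\le(\omega+e)_+-\omega_+-e\,\mathbb 1\{\omega>0\}\le(|e|-|\omega|)_+\le(2|e^i(t)|-|\omega|)_++(2|e^j(s)|-|\omega|)_+.$$

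For fixed $t$, the map $s\mapsto\omega$ increases at rate at least $\epsilon$. Hence the first term on the right has integral over $s$ at most $4e^i(t)^2/\epsilon$. Likewise, for fixed $s$, the second has integral over $t$ at most $4e^j(s)^2/\epsilon$. Since $\Pi$ is doubly stochastic, the total remainder lies between $0$ and $16\kappa\|\mathbf e\|^2/\epsilon$. ∎

### B.2 Proof for Lemma 2

Each $\chi^i$ decreases at rate at least $\epsilon$. Therefore $\xi^i$ is nonincreasing and $(1/\epsilon)$-Lipschitz, and
$$\xi^i(-\epsilon)=1,\qquad\xi^i(1)=0,\qquad\xi^i(\chi^i(t))=t.$$
Let $\bar\xi=\frac1N\sum_i\xi^i$. Then $\mu=-\bar\xi'$ is a probability density on $[-\epsilon,1]$. The map $\phi(v)=v+\epsilon\bar\xi(v)$ has derivative $1-\epsilon\mu\in[0,1]$ and sends $[-\epsilon,1]$ onto $[0,1]$.

Substitute $u=\phi(v)$, and use $\boldsymbol\xi(v)$ as the competitor in the definition of $r_H$:
$$\mathbb E\,r_H(Q(\mathbf p,U))\le\int_{-\epsilon}^1\Big[r(\boldsymbol\xi(v))+H\|Q(\mathbf p,\phi(v))-\boldsymbol\xi(v)\|_1\Big]\phi'(v)\,dv.\tag{5}$$

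Fix $i$ and $t$. The sets $\{v:\phi(v)<p^i(t)\}$ and $\{v:v<\chi^i(t)\}$ are initial segments, so they are nested. Their measures under $\phi'(v)\,dv$ are $p^i(t)$ and $\phi(\chi^i(t))$. Write $Q$ and $\xi^i$ as integrals of indicators over $t$. By the triangle inequality and Fubini's theorem,
$$\begin{aligned}\int|Q(p^i,\phi(v))-\xi^i(v)|\,\phi'(v)\,dv&\le\int_0^1|p^i(t)-\phi(\chi^i(t))|\,dt\\&=\epsilon\int_0^1|t-\bar\xi(\chi^i(t))|\,dt\\&=\epsilon\int|\xi^i-\bar\xi|\,(-\xi^i)'\,dv.\end{aligned}$$
The last step uses $t=\xi^i(\chi^i(t))$, together with the fact that $\chi^i(t)$ has density $(-\xi^i)'$ when $t$ is uniform.

The Lipschitz function $\zeta=\xi^i-\bar\xi$ vanishes at both endpoints, so $\int|\zeta|\zeta'=0$. We may therefore replace $(-\xi^i)'$ in the last integral by $\mu$, which is the same for all agents. Summing over $i$ and using (4) and (5),
$$\mathbb E\,r_H(Q(\mathbf p,U))\le S_\epsilon(\mathbf p)+\epsilon\int\big[H\|\boldsymbol\xi(v)^\perp\|_1-r(\boldsymbol\xi(v))\big]\mu(v)\,dv.$$
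The bracket is at most $NH/2$, because $\boldsymbol\xi(v)\in[0,1]^N$. By (2), it is also at most $N\max_y(H|y|-\kappa\delta y^2)=NH^2/(4\kappa\delta)$. ∎

### B.3 Proof for Lemma 3

Let $\ell_l$ be the linearization of $\psi$ at $w_l$. We show by induction that $\phi_l(z_l)\ge A_l(\psi+h)(y_l)$. This is trivial for $l=0$. For $l\ge1$, strong convexity of $\phi_{l-1}$, the inequality $\psi\ge\ell_l$, and convexity of $h$ give
$$\begin{aligned}\phi_l(z_l)&\ge A_{l-1}(\ell_l+h)(y_{l-1})+\tfrac12\|z_l-z_{l-1}\|^2+a_l(\ell_l+h)(z_l)\\&\ge A_l(\ell_l+h)(y_l)+\frac{A_l^2}{2a_l^2}\|y_l-w_l\|^2\\&\ge A_l(\psi+h)(y_l).\end{aligned}$$
The last step uses smoothness and $A_l\ge\Lambda a_l^2$. Finally,
$$\phi_T(z_T)+\tfrac{1+\mu A_T}2\|q-z_T\|^2\le\phi_T(q)\le A_T(\psi+h)(q)+\tfrac12\|q-z_0\|^2.\qquad∎$$

### B.4 Proof for Lemma 4

The inequality for $T^2$ is immediate in each case.

*(a)* Take $\hat{\mathbf x}=\tilde{\mathbf x}$. Since $\|\nabla r(\tilde{\mathbf x})\|_\infty\le2\kappa$, convexity gives $r_{2\kappa}(\tilde{\mathbf x})=r(\tilde{\mathbf x})$.

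For (b) and (c), we work in $\mathbb R^N$ and clip the output to $[0,1]^N$. Clipping increases neither $r$ nor the $\ell_1$ distance to $\tilde{\mathbf x}$. For the same reason, $r_H(\tilde{\mathbf x})$ is attained at some $\mathbf x\in[0,1]^N$. Put $E=\|\mathbf x-\tilde{\mathbf x}\|_1$. Then
$$r_H(\tilde{\mathbf x})=r(\mathbf x)+HE,\qquad\|\mathbf x-\tilde{\mathbf x}\|^2\le E,\qquad\|\nabla r(\mathbf x)\|_\infty\le H,$$
where the last inequality is the optimality condition at $\mathbf x$.

A *stage* with weight $w$ and length $t$ maps $\mathbf y$ to the first output $\mathbf y^+$ of $\mathrm{ACC}(r,w\|\cdot-\tilde{\mathbf x}\|_1,\mathbf y,t)$, with $\Lambda=4\kappa$. Apply Lemma 3 at $q=\mathbf x+a\mathbf 1$, where $a$ is the mean of $\mathbf y-\mathbf x$. Since $r(q)=r(\mathbf x)$ and $N|a|\le\|\mathbf y-\mathbf x\|_1$,
$$r(\mathbf y^+)+w\|\mathbf y^+-\tilde{\mathbf x}\|_1\le r(\mathbf x)+w(E+\|\mathbf y-\mathbf x\|_1)+\frac{8\kappa}{t^2}\|(\mathbf y-\mathbf x)^\perp\|^2.\tag{6}$$

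*(b)* Run one stage from $\tilde{\mathbf x}$, with $w=1$ and $t=T$. Lemma 3 at $q=\mathbf x$ bounds the resulting objective by $r(\mathbf x)+E+8\kappa E/T^2\le r(\mathbf x)+2E$.

*(c)* Put $\mathbf y_0=\tilde{\mathbf x}$ and $w_l=2^{\nu+1-l}H$. For $l=1,\dots,\nu$, obtain $\mathbf y_l$ from $\mathbf y_{l-1}$ by a stage with weight $w_l$ and length $\lceil4/\sqrt\delta\rceil$. Define
$$d_l=\|\mathbf y_l-\mathbf x\|_1,\qquad e_l=\kappa\delta\|(\mathbf y_l-\mathbf x)^\perp\|^2,\qquad M_l=d_l+e_l/w_l.$$

At stage $l$, the right side of (6) is at most $r(\mathbf x)+w_l(E+d_{l-1})+e_{l-1}/2$. Expanding the quadratic $r$ at $\mathbf x$ and using (2), the left side is at least $r(\mathbf x)-Hd_l+e_l+w_l(d_l-E)$. As $w_{l-1}=2w_l$, we obtain
$$(1-H/w_l)M_l\le M_{l-1}+2E.$$
We have $M_0\le2E$, because $w_0\ge\kappa\delta$. Also $\prod_{j\ge1}(1-2^{-j})\ge1/4$. Hence $M_\nu\le8(\nu+1)E\le16\nu E$.

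Finish with a stage from $\mathbf y_\nu$ with weight $1$ and length $\lceil4\sqrt{H/\delta}\rceil$. By (6) and $w_\nu=2H$, its objective is at most
$$r(\mathbf x)+E+d_\nu+\frac{e_\nu}{2H}=r(\mathbf x)+E+M_\nu\le r(\mathbf x)+HE.$$
The number of exchanges is at most $(5\nu+18\nu)/\sqrt\delta\le T$. ∎

### B.5 Proof for Theorem 2

If $T\theta>K$, the regret is at most $NK=\Gamma(T)$. So assume $T\theta\le K$, which gives $BT\le2K$.

Fix a comparator $(\mathbf u_k)$. Extend the game to $BT$ rounds by setting $\mathcal F_k=0$ and $\mathbf u_k=\mathbf 0$ for $k>K$. This cannot decrease the regret, and the new path length is at most $P+N=N\theta$. For the analysis, define $\mathbf p_b,\mathbf z_b$ for all $b\le B$, and set them to $\mathbf 0$ for $b\le0$. They do not depend on $U$.

*Loss of the agents.* Let round $k$ lie in block $b$. The Lipschitz property, Lemma 4, (3) and Lemma 2 give
$$\mathbb EV_k(\mathbf x_k)\le\langle\mathbf g_k,\mathbf p_{b-3}\rangle+S_\epsilon(\mathbf p_{b-3})+64N/\alpha.\tag{7}$$
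Here we used $\epsilon\le128\kappa/(\alpha T^2)$ and $T^2\ge\min\{\kappa H,H^2/\delta\}$. For $b\le3$ the inequality is trivial. For the flooding variant it follows from (3) and Lemma 1.

*One block.* Let $\Psi_b=\langle\bar{\mathbf g}_b,\cdot\rangle+S_\epsilon$ and $d_b=\|\mathbf p_b-\mathbf z_{b-1}\|$. With $\Lambda=32\kappa/\epsilon$, we have $A_T=1/\alpha$. Lemma 3 with $\mu=\alpha$ then yields, for all $\mathbf q\in\mathcal C^N$,
$$\Psi_b(\mathbf p_b)+\tfrac\alpha2d_b^2\le\Psi_b(\mathbf q)+\alpha\|\mathbf q-\mathbf z_{b-1}\|^2-\alpha\|\mathbf q-\mathbf z_b\|^2.\tag{8}$$
For the flooding variant, (8) follows from the $2\alpha$-strong convexity of its objective.

Taking $\mathbf q=\mathbf p_b$ in (8) shows that $\|\mathbf p_b-\mathbf z_b\|\le d_b$. Thus $\|\mathbf p_b-\mathbf p_{b-1}\|\le d_b+d_{b-1}$, and
$$\sum_b\langle\bar{\mathbf g}_b,\mathbf p_{b-3}-\mathbf p_b\rangle\le6\sqrt N\sum_bd_b\le\frac\alpha2\sum_bd_b^2+\frac{18NB}\alpha.\tag{9}$$
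Also $\sum_bS_\epsilon(\mathbf p_{b-3})\le\sum_bS_\epsilon(\mathbf p_b)$, since $S_\epsilon\ge0$ and $S_\epsilon(\mathbf 0)=0$.

*The comparator.* Let $\mathbf v_b$ have the smallest penalty among the vectors $\mathbf u_k$ of block $b$. Replacing each of them by $\mathbf v_b$ raises the comparator's total loss by at most $TN\theta$. It does not increase the path length.

Let $q_b^i\in\mathcal C$ be the cellwise average of the indicator of $[0,v_b^i)$. The vector $Q(\mathbf q_b,U)$ has mean $\mathbf v_b$ and is within $1/m$ of it in each coordinate. Since $r$ is quadratic, (2), (3) and Lemma 1 give
$$\langle\mathbf g_k,\mathbf q_b\rangle+S_\epsilon(\mathbf q_b)\le\mathbb EV_k(Q(\mathbf q_b,U))\le V_k(\mathbf v_b)+\frac Nm+\frac{2\kappa N}{m^2}\le V_k(\mathbf v_b)+\frac{3N}{\sqrt K}.\tag{10}$$
Moreover, $\int|q_b^i-q_{b-1}^i|=|v_b^i-v_{b-1}^i|$, and all our functions take values in $[0,1]$. Therefore
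$$\sum_b\big(\|\mathbf q_b-\mathbf z_{b-1}\|^2-\|\mathbf q_b-\mathbf z_b\|^2\big)\le N+2\sum_{b\ge2}\|\mathbf v_b-\mathbf v_{b-1}\|_1\le3N\theta.\tag{11}$$

*Summation.* Combine (7)–(11), taking $\mathbf q=\mathbf q_b$ in (8):
$$\begin{aligned}\mathrm{Reg}_K(P)&\le T\Big(3\alpha N\theta+\frac{82NB}\alpha\Big)+TN\theta+6N\sqrt K\\&=85NT\sqrt{B\theta}+TN\theta+6N\sqrt K\\&\le(85\sqrt2+7)N\sqrt{KT\theta}\le128\,\Gamma(T).\qquad∎\end{aligned}$$

## Appendix C. Proof of Theorem 3 and Corollary 1

### C.1 A Delay Lemma

Agents who observe a loss can react to it in the next round. The following lemma gives a condition under which they gain nothing by reacting before distant agents can follow.

**Lemma 5.** *Let $I$ and $J$ be sets of agents at graph distance at least $d\ge1$, with $d$ an integer. Let $0<a\le1/2$, and let $\varphi$ be $\frac12$-Lipschitz with $\varphi(0)=\varphi(1)=0$. Suppose that a bounded measurable function $\omega$ of the decisions in $J$ satisfies*
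$$\sum_i\varphi(x^i)+r(\mathbf x)\ge a\Big|\sum_{i\in I}\big(x^i-\omega(\mathbf x_J)\big)\Big|\qquad\text{for all }\mathbf x\in\mathcal X^N.\tag{12}$$
*Then every decentralized algorithm has $\mathrm{Reg}_K(P)\ge\frac{a|I|}{8N}\Gamma(d)$ for some losses of the form $f_k^i(x)=\varphi(x)+as_k\mathbb 1\{i\in I\}x$, with $s_k\in\{0,\pm1\}$.*

*Proof.* Let $n_0=\min\{K,\lfloor\theta\rfloor\}$, $K'=\lfloor K/n_0\rfloor$ and $d'=\min\{d,K'\}$. Form $n_0$ consecutive segments of $K'$ rounds. Within each segment, form $e=\lfloor K'/d'\rfloor$ consecutive epochs of $d'$ rounds. Give each epoch an independent uniform sign, and let $s_k$ be the sign of the epoch containing $k$. In leftover rounds, let $s_k=0$.

A loss observed in $I$ in round $l$ cannot affect a decision in $J$ before round $l+d$. So $s_k$ is independent of the decisions of $J$ in round $k$. By (12), $V_k(\mathbf x)\ge as_k|I|\,\omega(\mathbf x_J)$. Hence $\mathbb EV_k(\mathbf x_k)\ge0$.

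The comparator uses the better of $\mathbf 0$ and $\mathbf 1$ in each segment, and stays put after the last one. Its path length is at most $N(n_0-1)\le P$. A sum of $e$ independent signs has expected absolute value at least $\sqrt{e/2}$ (Szarek, 1976). So the comparator's expected loss in a segment is at most
$$-\tfrac12a|I|d'\sqrt{e/2}\le-\tfrac14a|I|\sqrt{K'd'}.$$
Finally, $n_0K'\ge K/2$ and $n_0d'\ge\frac12\min\{K,d\theta\}$. The claimed bound therefore holds on average over the signs, and so for some choice of them. ∎

### C.2 Proof for Theorem 3

**(a)** Repeat the proof of Lemma 5 with $d=1$, $a=1$, $\varphi=0$ and $I$ the set of all agents. Now the whole vector $\mathbf x_k$ is independent of $s_k$, so $\mathbb EV_k(\mathbf x_k)\ge0$ holds without (12).

**(b)** Let $M=\min\{\kappa,N^2\}$. If $M<100$, then $\tau_*\le11$, and part (a) on a complete graph suffices. Otherwise set
$$\delta'=\max\{\delta,1/M\},\qquad\ell=\Big\lfloor\frac1{10\sqrt{\delta'}}\Big\rfloor,\qquad q=2+\big\lfloor\log_2\sqrt{M\delta'}\big\rfloor,\qquad w=\Big\lfloor\frac N{2^{q+1}\ell}\Big\rfloor.$$
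Then $\ell\ge1$ and $q\ge2$. Also $w\ge1$, because $2^{q+1}\ell\le0.8\sqrt M\le N$.

*The network.* Take disjoint layers $W_0,\dots,W_{q\ell}$ with $|W_l|=w2^{q-\lceil l/\ell\rceil}$. The layers with $l\ge1$ contain $w\ell(2^q-1)<N/2$ agents in total. All other agents, including those of $W_0$, form a clique $I$ with edge weights $1/(4|I|)$.

For $l\ge1$, partition $W_{l-1}$ into $|W_l|$ equal groups, each of size one or two. Join each group to its own agent of $W_l$ by edges of weight $1/8$. The off-diagonal row sums are at most $3/8$, and we complete $\Pi$ on the diagonal.

*The spectral gap.* Shift $\mathbf x$ so that it has mean zero on $I$. Let $s_l$ be its norm on $W_l$, and put $e_0=s_0$. For $l\ge1$, let $e_l^2$ be the sum of squared differences over the edges between $W_{l-1}$ and $W_l$. Then
$$\mathbf x^\top(\mathbf I-\Pi)\mathbf x=\tfrac14\|\mathbf x_I\|^2+\tfrac18\sum_{l\ge1}e_l^2.$$
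The triangle inequality gives $s_l\le\sqrt{|W_l|/|W_{l-1}|}\,s_{l-1}+e_l$, so
$$s_l\le\sum_{j\le l}2^{-\lfloor(l-j)/\ell\rfloor/2}e_j.$$
This convolution kernel has sum at most $\ell/(1-2^{-1/2})$. By Young's inequality, $\sum_ls_l^2\le12\ell^2\sum_{l\ge0}e_l^2$. Hence
$$\|\mathbf x^\perp\|^2\le\|\mathbf x\|^2\le13\ell^2\|\mathbf x_I\|^2+12\ell^2\sum_{l\ge1}e_l^2\le96\ell^2\,\mathbf x^\top(\mathbf I-\Pi)\mathbf x,$$
and so $1-\lambda\ge\delta'\ge\delta$.

*The distant set.* Let $J$ be the union of the last $\ell$ layers. Its distance from $I$ is $(q-1)\ell+1\ge q\ell/2$, which is $\Omega(\tau_*)$ by (1). Moreover, $|J|=w\ell\ge N/2^{q+2}$, so
$$\kappa\delta'|J|/N\ge\sqrt{M\delta'}/16\ge1/16.$$

*Condition (12).* Take $\varphi(x)=x(1-x)/2$ and $a=1/512$. Let $\omega=0$ if at least half the agents of $J$ play at most $1/2$, and let $\omega=1$ otherwise. By the symmetry $x\mapsto1-x$, it suffices to treat $\omega=0$.

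If $x^i\le3/4$, then $\varphi(x^i)\ge ax^i$. Each remaining agent differs by at least $1/4$ from at least $|J|/2$ agents of $J$. Therefore
$$r(\mathbf x)\ge\frac{\kappa\delta'}N\sum_{i<j}(x^i-x^j)^2\ge\frac{\kappa\delta'|J|}{32N}\,\#\{i:x^i>3/4\}\ge a\,\#\{i:x^i>3/4\}.$$
Thus the left side of (12) is at least $a\sum_ix^i$, which proves (12). Since $|I|\ge N/2$, Lemma 5 gives the claim.

**(c)** Let $\ell=\lfloor\min\{\kappa,\Delta_0\}\rfloor$. If $\ell\le1$, use part (a) on a complete graph.

Otherwise, split the agents into layers $W_0,\dots,W_\ell$ of sizes $w$ or $w+1$, where $w=\lfloor N/(\ell+1)\rfloor\ge N/(3\ell)$. Join consecutive layers completely with edge weight $1/(8w)$, and complete $\Pi$ on the diagonal. The diameter is $\ell$.

Let $m_l$ be the mean of $\mathbf x\in\{0,1\}^N$ on $W_l$. Since $(x^i-x^j)^2=|x^i-x^j|$,
$$r(\mathbf x)\ge\frac{\kappa w}8\sum_l|m_l-m_{l-1}|\ge\frac N{24}\max_l|m_l-m_\ell|.$$
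So (12) holds with $\varphi=0$, $a=1/24$, $J=W_\ell$, $\omega=m_\ell$ and $I=\bigcup_{l\le\ell/2}W_l$. Here $|I|\ge N/4$, and the distance from $I$ to $J$ is at least $\ell/2$. Lemma 5 completes the proof. ∎

### C.3 Proof for Corollary 1

The lower bound is Theorem 3(b). By (1), Theorem 2 gives the upper bound $\mathcal O(\Gamma(\tau(\kappa)))$: use case (b) of Lemma 4 if $\kappa\delta\le1$, and case (c) otherwise. The flooding variant gives $\mathcal O(\Gamma(\Delta))$. Since $\tau$ is increasing, it remains to show that $\Delta=\mathcal O(\tau(N^2))$.

If $N\sqrt\delta\le1$, this follows from $\Delta\le N$. Otherwise we use the ball-growing argument of Alon and Milman (1985). Let $b=\lceil2/\sqrt\delta\rceil$. Suppose that the $b$-neighborhood $A^+$ of a nonempty set $A$ has at most $N/2$ agents. The vector $x^i=(1-\mathrm{dist}(i,A)/b)_+$ satisfies
$$\delta|A|/2\le\delta\|\mathbf x^\perp\|^2\le\mathbf x^\top(\mathbf I-\Pi)\mathbf x\le|A^+\setminus A|/b^2.$$
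So $|A^+|\ge3|A|$.

A ball of radius $b$ has at least $\min\{b,N\}$ agents. With $j=\lceil\ln(1+N/b)\rceil$, every ball of radius $(j+1)b$ therefore has more than $N/2$ agents. Any two such balls meet, so $\Delta\le2(j+1)b=\mathcal O(\tau(N^2))$. ∎

## Appendix D. Proof of Proposition 1

Normalize so that $G=D=1$, and subtract constants so that $|f_k^i|\le1$. If $\Delta>K$, a fixed common decision suffices, so assume $\Delta\le K$.

Let $h=1/((1+2\kappa)K)$, and let $Y\subset\mathcal X$ be an $h$-net with $2\le|Y|\le(3/h)^n$. Moving every agent's decision by at most $h$ changes $V_k$ by at most $(1+2\kappa)Nh$. So restricting the comparator to $Y^N$ costs at most $N$ in total.

First consider a centralized learner. For a distribution $\mu$ on $Y^N$ with marginals $\mu^i$, let
$$\psi_k(\mu)=\mathbb E_\mu\sum_{l\le k}V_l+\frac1\eta\sum_i\mathrm{KL}(\mu^i\,\|\,\mathrm{unif}).$$
In round $k$, the learner samples from a minimizer $\mu_k$ of $\psi_{k-1}(\mu)+\mathbb E_\mu r$. Negative entropy is $1$-strongly convex in $\ell_1$. So for every $\mu$, with $d_i=\|\mu^i-\mu_k^i\|_1$,
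$$\psi_k(\mu)\ge\psi_{k-1}(\mu_k)+\mathbb E_{\mu_k}V_k+\sum_i\Big(\frac{d_i^2}{2\eta}-d_i\Big)\ge\min\psi_{k-1}+\mathbb E_{\mu_k}V_k-\frac{\eta N}2.$$
Summing, the regret over at most $K'$ rounds is at most $N\ln|Y|/\eta+\eta NK'/2$. For the best $\eta$, this equals $N\sqrt{2K'\ln|Y|}$.

To decentralize, flood the losses restricted to $Y$. Run one copy of the learner on each residue class of rounds modulo $\Delta$, as in Weinberger and Ordentlich (2002). Every agent knows all earlier losses of the current copy. The agents therefore compute the same $\mu_k$, using a fixed tie-breaking rule, and draw the same sample with their shared randomness. With $K'=\lceil K/\Delta\rceil$, the total regret is at most $2N\sqrt{\Delta K\ln|Y|}+N$. ∎
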